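# Uniform bounds on the rank of disjunctive cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the number $m$ of integer variables. We show that if these variables lie between $0$ and $N$, then every inequality valid for the mixed integer points of a polyhedron can be derived exactly with $O(\log\log N)$ disjunctive cuts from integral lattice-free polyhedra, whatever the coefficients and the number of continuous variables. For rational polyhedra, bounded or not, $O(\log\varphi)$ cuts suffice, where $\varphi$ bounds the encoding size of each constraint and of the inequality. Both bounds are tight for $m\ge2$. We also extend Balas' sequential convexification theorem to bounded general integer variables: a single sequence of $N^{O(1)}$ integral lattice-free polyhedra produces the mixed integer hull of every compact convex subset of $[0,N]^m\times\mathbb R^n$. The implicit constants depend only on $m$.

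## 1 Introduction

A basic theorem of Balas [4] says that the convex hull of a mixed 0-1 set is obtained by convexifying with respect to one binary variable at a time. Neither the number of steps nor the disjunctions depend on the constraints. For general integer variables this procedure fails. Cook, Kannan and Schrijver [12] gave a polytope with two integer variables in $[0,2]$ whose mixed integer hull is not reached by any finite sequence of split cuts. In this paper we show that both features of Balas' theorem return once the splits are supplemented with finitely many other shapes.

For a convex set $K\subseteq\mathbb R^{m+n}$, with points written $(x,y)$, let $K_I$ be the convex hull of $K\cap(\mathbb Z^m\times\mathbb R^n)$, and let $\operatorname{proj}K$ be the projection of $K$ onto the $x$-space. Polyhedra and inequalities may have real coefficients unless we call them rational. A polyhedron in $\mathbb R^m$ is *integral* if it is rational and is the convex hull of its integer points. It is *lattice-free* if its relative interior has no integer point. We write $\mathcal I$ for the family of full-dimensional integral lattice-free polyhedra in $\mathbb R^m$. Its simplest members are the *splits* $\{x:\beta\le sx\le\beta+1\}$, with $s\in\mathbb Z^m$ primitive and $\beta\in\mathbb Z$.

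Let $L$ be a full-dimensional lattice-free polyhedron and let $K$ be closed and convex. An *$L$-disjunctive cut* for $K$ is an inequality valid for $\{(x,y)\in K:x\notin\operatorname{int}L\}$. We denote by $L(K)$ the set of points that satisfy all these cuts. For a family $\mathcal L$ of such polyhedra, the *$\mathcal L$-closure* of $K$ is $\bigcap_{L\in\mathcal L}L(K)$. An *$\mathcal L$-proof* of an inequality from a polyhedron $P$ adds cuts to $P$ one at a time until the inequality is valid, each being an $L$-disjunctive cut for the current polyhedron for some $L\in\mathcal L$. Its *length* is the number of cuts. An inequality has *finite $\mathcal L$-rank* if it is valid for $L^t(\cdots L^1(P)\cdots)$ for some $L^1,\dots,L^t\in\mathcal L$.

For a rational polyhedron $P$, the iterated split closures converge to $P_I$ [21, 15]. Del Pia and Weismantel [15] proved that every inequality valid for $P_I$ has finite $\mathcal I$-rank. Extending work of Basu, Cornuéjols and Margot [5], Del Pia [14] characterized the inequalities of finite $\mathcal L$-rank for every family containing the splits. His results also show that $\mathcal I$ is the weakest family for which the rank is always finite. The arguments in [14, 15] wait until the split closures are sufficiently close to $P_I$, with an accuracy that depends on the instance, and they give no bound on the number of cuts.

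Our first result bounds this number. Throughout the paper $m$ is fixed, **all implicit constants depend only on $m$**, and $N,\varphi\ge3$ are integers.

**Theorem 1.** *Let $P\subseteq\mathbb R^{m+n}$ be a polyhedron and let $cx+dy\le\gamma$ be valid for $P_I$.*

*(i) If $\operatorname{proj}P\subseteq[0,N]^m$, the inequality has an $\mathcal I$-proof of length $O(\log\log N)$.*

*(ii) If the inequality and those defining $P$ are rational, each of encoding size at most $\varphi$, it has an $\mathcal I$-proof of length $O(\log\varphi)$.*

*In both cases all but $O(1)$ of the cuts are split cuts.*

The bound in (i) involves neither $n$ nor the coefficients. Up to affine unimodular transformations, the polyhedra used come from a finite list that depends only on $m$. For $m=2$ one needs just the split and the triangle with vertices $(0,0),(2,0),(0,2)$.

The closest bounds that we know of concern pure integer programs. In fixed dimension, infeasibility has cutting plane proofs of bounded length [11]. Bhardwaj and Narayanan recently showed that valid inequalities have split proofs of polynomial length in fixed dimension [6], and polynomial split rank in any dimension [7]. Split proofs can require length $\Omega(\varphi)$ already in $\mathbb R^3$ [10]. Thus even for $n=0$, Theorem 1 shows that a constant number of other cuts shortens proofs exponentially. A single cut suffices if one allows arbitrary lattice-free polyhedra [18] or multi-branch split disjunctions [13], but these have infinitely many inequivalent shapes in each dimension $m\ge2$.

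Our second result says that the disjunctions can be fixed before the set is known.

**Theorem 2.** *There is a sequence $L^1,\dots,L^t\in\mathcal I$, depending only on $m$ and $N$, with $t=N^{O(1)}$, such that $L^t(\cdots L^1(K)\cdots)=K_I$ for every $n$ and every compact convex set $K\subseteq[0,N]^m\times\mathbb R^n$.*

This is a sequential convexification theorem for bounded general integer variables. In contrast with binarization (see [2]), it introduces no new variables. It also gives finite convergence to the whole hull for nonlinear and irrational sets.

The bounds in Theorem 1 cannot be improved by adding further shapes of bounded width. The *max-facet-width* [1] of a full-dimensional rational polyhedron is its largest width along the primitive integer normal of a facet.

**Theorem 3.** *Let $m\ge2$, and let $\mathcal L$ be a family of full-dimensional rational lattice-free polyhedra of bounded max-facet-width. For every sufficiently large $N$ there are a rational polytope $P\subseteq[0,N]^m\times\mathbb R$ and an inequality valid for $P_I$, both of encoding size $O(\log N)$, such that the inequality is not valid after $\lfloor\frac14\ln\ln N\rfloor$ successive $\mathcal L$-closures of $P$.*

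We derive two corollaries. The first determines the worst-case rank of the integral lattice-free closure.

**Corollary 4.** *Let $m\ge2$. The largest number of $\mathcal I$-closures needed to reach the mixed integer hull is $\Theta(\log\log N)$ over the compact convex subsets of $[0,N]^m\times\mathbb R^n$, $n\ge1$. It is $\Theta(\log\varphi)$ over the rational polyhedra defined by inequalities of encoding size at most $\varphi$.*

The second says that a family that always converges finitely does so uniformly.

**Corollary 5.** *Let $\mathcal L$ be a family of full-dimensional rational lattice-free polyhedra. Either some rational polyhedron $P$ has an inequality valid for $P_I$ that does not have finite $\mathcal L$-rank, or Theorem 2 and the length bounds of Theorem 1 hold with $\mathcal L$ in place of $\mathcal I$.*

Our results concern the existence of proofs, and we do not try to control the dependence of the constants on $m$. The theorems are proved in Section 2 and the corollaries in Section 3.

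We write $|\cdot|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ about the origin. Linear functions are written as row vectors. A *lattice projection* is an affine map $T:\mathbb R^k\to\mathbb R^j$ with $T(\mathbb Z^k)=\mathbb Z^j$. Its *height* is the largest absolute value of its coefficients, constant terms included.

## 2 Main results

We temporarily allow a second kind of cut, one that removes only a very small region. With these, every valid inequality has a proof of constant length (Lemmas 3–7). We then replace each of them by few split cuts (Lemmas 8–10).

We use the following facts, always in dimension at most $m$. Put $\kappa:=6m^2+1$.

**(F1)** A nonempty open convex set without integer points has width $O(1)$ along some primitive integer vector. This is the flatness theorem; see [19].

**(F2)** For a lattice $\Gamma$ spanning a Euclidean space and a point $p$, there is a nonzero $s$ in the dual lattice with $\operatorname{dist}(sp,\mathbb Z)\ge\|s\|\operatorname{dist}(p,\Gamma)/\kappa$ [17]. In particular, if all nonzero dual vectors have norm at least $\lambda$, then every point is within $\kappa/\lambda$ of $\Gamma$.

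**(F3)** A lattice of rank $j$ and determinant $\Delta$ has a nonzero vector of norm at most $\sqrt j\,\Delta^{1/j}$. A subspace spanned by integer vectors of norm at most $\rho$, where $\rho\ge2$, is mapped onto a coordinate subspace by a unimodular matrix with entries $\rho^{O(1)}$. See [8].

**(F4)** For $j\ge2$, all but finitely many $j$-dimensional integral lattice-free polytopes in $\mathbb R^j$, up to affine unimodular transformations, have a lattice projection onto a $(j-1)$-dimensional one [20, Theorem 1.2]; see also [3].

**Observation 1.** *There is a finite family $\mathcal H$ of full-dimensional integral lattice-free polytopes in dimensions $1,\dots,m$, containing $[0,1]$, with the following property. If $k\le m$ and $\rho\ge2$, every nonempty integral lattice-free polytope $G\subseteq B_\rho\subseteq\mathbb R^k$ is mapped onto a member of $\mathcal H$ by a lattice projection of height $\rho^{O(1)}$.*

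*Proof.* By (F3) we may assume that $G$ is full-dimensional. Repeated use of (F4) gives $\mathcal H$ and the projection. The projection sends $k+1$ affinely independent vertices of $G$ to points of norm $O(1)$, so Cramer's rule bounds its height. ∎

It is convenient to work with functions instead of polyhedra. By a *function* we mean a polyhedral concave function $f:\mathbb R^k\to\mathbb R\cup\{-\infty\}$ with $k\le m$. We set $D(f):=\{x:f(x)>0\}$, and call $f$ *free* if $D(f)$ has no integer point. Fix
$$\sigma:=\frac1{20\kappa(\kappa+2)},\qquad\omega:=\frac{2m^2}{\sigma}.$$
Let $\ell$ be affine. Passing from $f$ to $\min\{f,\ell\}$ is

- an *integral step* if some lattice projection $T$ maps $D(f-\ell)$ into the interior of some $H\in\mathcal H$, and a *split step* if $H=[0,1]$;
- a *small step* if some lattice projection $T$ maps $D(f-\ell)$ to a set of diameter less than $1/\omega$ without integer points.

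A *derivation of $\ell$ from $f$* is a sequence of steps that starts at $f$ and ends at a function bounded above by $\ell$. Its *length* is the number of steps, and its *height* is the largest height of the projections used.

**Observation 2.** *(a) A derivation from $f$ is also a derivation from every function $g\le f$, so derivations can be concatenated. Derivations are preserved by adding an affine function to all their terms, by positive scaling, and by composition with a lattice projection.*

*(b) Let $f$ have maximum $\mu>0$ at $p$, and let $D(f)$ lie within distance $r$ of $p$ in a norm $\|\cdot\|$. Then $f(x)\le\mu(1-\|x-p\|/r)$ whenever $\|x-p\|>r$.*

Part (a) is immediate from the definitions, and (b) follows from concavity along the segment from $p$ to $x$.

We first treat functions with $D(f)$ bounded. Fix $\rho\ge2$ and let $X:=\{z\in\mathbb Z^k:|z|<\rho\}$. For $Y\subseteq X$ and $0<\delta\le1/(1+\rho)$, we say that $f$ has *type* $(Y,\delta)$ if $f\le1/\delta$ everywhere, $f\le0$ on $Y$, and
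$$f(x)\le-\delta(1+|x|)\qquad\text{whenever }x\in X\setminus Y\text{ or }|x|\ge\rho .$$
The next lemma lowers a strictly concave upper bound by cutting along its tangents. A related device is used in [7].

**Lemma 3.** *If $f$ has type $(\emptyset,\delta)$, then $0$ has a derivation from $f$ of length $\delta^{-O(1)}$ and height at most $1$.*

*Proof.* Let $B:=B_{\rho+2}$, $\theta:=\delta/(2(\rho+2)^2)$ and $\eta:=1/(3\omega)$. Fix an $(\eta/2)$-net of $B_\rho$ consisting of $O(\rho^k)$ points of $B_\rho$. Suppose that the current function, still called $f$, satisfies $f(x)+\theta|x|^2\le\mu$ on $B$, with $\mu>0$. Initially this holds with $\mu=2/\delta$.

For each $p$ in the net consider the affine function
$$\ell_p(x):=\mu-\theta|x|^2+\theta|x-p|^2-\theta\eta^2 .$$
Every point of $B\cap D(f-\ell_p)$ is at distance less than $\eta$ from $p$. If there is such a point, then by convexity all of $D(f-\ell_p)$ is within $\eta$ of $p$. There $\ell_p\ge-\delta/2$, while $f\le-\delta$ at integer points. So $\ell_p$ is obtained by a small step, with $T$ the identity. If there is no such point, we skip $p$.

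After these steps $f\le\ell_p$ on $B$ for all $p$ in the net. Hence $f(x)+\theta|x|^2\le\mu-\frac34\theta\eta^2$ on $B_\rho$. The same holds on $B\setminus B_\rho$, where the left side is at most $-\delta/2$. After $\delta^{-O(1)}$ repetitions we have $\mu\le0$, and then $f\le0$ everywhere. ∎

The following lemma uses the tilting argument of [15] and [14, Claim 1]. The new point is that the integer points in $Y$ need only be nearly tight, and that the resulting error is proportional to their slack.

**Lemma 4.** *There is a number $C=\rho^{O(1)}$, depending only on $m$ and $\rho$, with the following property. If $f$ has type $(Y,\delta)$ and $f\ge-\varepsilon$ on $Y$, where $\varepsilon\ge0$, then the constant $C\varepsilon$ has a derivation from $f$ of length $\delta^{-O(1)}$ and height $\rho^{O(1)}$.*

*Proof.* We first record the effect of a tilt. Let $e$ be affine with
$$|e(x)|\le\tfrac\delta2(1+|x|)\quad\text{for all }x.\tag{1}$$
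If $Y'\subseteq Y$, $e\ge0$ on $Y$, and $e\ge\eta>0$ on $Y\setminus Y'$, then $f-e$ has type $(Y',\min\{\delta/2,\eta/(1+\rho)\})$.

Let $G:=\operatorname{conv}Y$. We use induction on $\dim G$. If $Y=\emptyset$, Lemma 3 applies.

Suppose that $G$ is nonempty and lattice-free. Take $T$ and $H=T(G)$ from Observation 1. Then $T^{-1}(H)$ has $O(1)$ facets, given by inequalities $s_j(x)\ge0$, where $s_j$ is affine with integer coefficients $\rho^{O(1)}$. Each $s_j$ is nonnegative on $G$ and positive on its relative interior. So $Y_j:=\{z\in Y:s_j(z)=0\}$ has a convex hull of smaller dimension than $G$, and $s_j\ge1$ on $Y\setminus Y_j$. Choose $\eta\ge\delta^{O(1)}$ so that every $\eta s_j$ satisfies (1). Then $f-\eta s_j$ has type $(Y_j,\delta^{O(1)})$ and is at least $-\varepsilon$ on $Y_j$. By induction we derive $\eta s_j+C\varepsilon$ for every $j$. Now the current function exceeds $C\varepsilon$ only where all $s_j$ are positive, and one integral step derives $C\varepsilon$.

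Suppose instead that $z$ is an integer point in the relative interior of $G$. The facets of $G$ are given by inequalities with integer coefficients $\rho^{O(1)}$, each with slack at least $1$ at $z$. So for a suitable $C=\rho^{O(1)}$ we have $x':=z-(x-z)/C\in G$ for all $x\in B_\rho\cap\operatorname{aff}G$. By concavity,
$$0\ge f(z)\ge\frac{f(x)+Cf(x')}{1+C}\ge\frac{f(x)-C\varepsilon}{1+C}.$$
As $f<0$ outside $B_\rho$, we get $f\le C\varepsilon$ on $\operatorname{aff}G$. If $\operatorname{aff}G=\mathbb R^k$ we are done.

Otherwise (F3) gives a lattice projection $T=(t_1,\dots,t_j)$ of height $\rho^{O(1)}$ with $T^{-1}(0)=\operatorname{aff}G$. Let $\xi:=1/(3m\omega)$, and choose $\eta\ge\delta^{O(1)}$ so that all the functions $\eta(\xi\pm t_i)$ satisfy (1). They equal $\eta\xi$ on $Y$, so Lemma 3 derives each of them. Wherever the current function now exceeds $C\varepsilon$, we have $|t_i(x)|<\xi$ for all $i$, and $T(x)\ne0$. One small step derives $C\varepsilon$.

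The recursion has depth at most $m+1$ and $O(1)$ branches at each level, which gives the bound on the length. ∎

We now remove the error. Each rescaling eliminates one integer point from $Y$, much as each phase of Tardos' algorithm [23] settles one constraint.

**Lemma 5.** *If $f$ is free and $D(f)\subseteq B_R$, with $R\ge2$, then $0$ has a derivation from $f$ of length and height $R^{O(1)}$.*

*Proof.* We may assume that $D(f)\neq\emptyset$ and $\max f=1$. Let $\rho:=7R$. By Observation 2(b) with $r=2R$, for $|x|\ge\rho$ we have
$$f(x)\le\frac{3R-|x|}{2R}\le-\frac{1+|x|}{4R}.$$
So $f$ has type $(X,\delta)$ with $\delta:=1/(C+\rho+1)$, where $C$ is as in Lemma 4.

Suppose that $f$ has type $(Y,\delta)$. If $Y=\emptyset$, Lemma 3 finishes the derivation. Otherwise let $z$ minimize $f$ over $Y$, and put $\varepsilon:=-f(z)\in[0,\infty]$. If $\varepsilon=0$, Lemma 4 finishes the derivation. If $\varepsilon\ge1$, then $f$ already has type $(Y\setminus\{z\},\delta)$. If $0<\varepsilon<1$, we derive $C\varepsilon$ by Lemma 4 and continue with $\min\{f,C\varepsilon\}/\varepsilon$. This function is at most $C$, equals $-1$ at $z$, and is at most $f$ wherever $f\le0$. So it has type $(Y\setminus\{z\},\delta)$.

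The process ends after at most $|X|+1=R^{O(1)}$ rounds, and $\delta$ never changes. ∎

To remove the dependence on $R$ we bound one coordinate at a time. Projections in which an integer point is central appear in [19, 20]. The next lemma makes a prescribed integer point central by tilting the function.

**Lemma 6.** *Let $g:\mathbb R^k\to\mathbb R$ be a function with $0\in D(g)\subseteq B_R$, and let $\psi:\mathbb Z^k\to\mathbb R$ be any map with $\psi\le\min\{g,0\}$. Then there is a linear $\ell$ with $\ell\ge\psi$ on $\mathbb Z^k$ such that $E:=D(g-\ell)$ satisfies*
$$E\subseteq B_{3mR}\qquad\text{and}\qquad-E\subseteq C'E,$$
*where $C'$ depends only on $m$ and $R$.*

*Proof.* Let $U$ be the set of linear $\ell$ with $\ell\ge\psi$ on $\mathbb Z^k$. It is compact and contains $0$. The integral
$$\Phi(\ell):=\int\max\{g(u)-\ell u,\,0\}\,du$$
is lower semicontinuous in $\ell$ and finite at $0$. Let $\ell$ minimize it over $U$.

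The set $E$ is open, convex and contains $0$. It is bounded, since otherwise $g-\ell$ would be nondecreasing along a recession direction of $E$ and $\Phi(\ell)$ would be infinite. By Observation 2(b), $g-\ell$ tends to $-\infty$ at least linearly. Hence only finitely many of the constraints defining $U$ matter near $\ell$.

Let $Y:=\{z\in\mathbb Z^k:\ell z=\psi(z)\}$. Since $\psi\le g$, the set $Y$ lies in the closure $\bar E$ of $E$. Let $q$ be the centroid of $E$. The derivative of $\Phi$ at $\ell$ in a direction $e$ is $-\operatorname{vol}(E)\,eq$. Thus $eq\le0$ whenever $e\ge0$ on $Y$, and Farkas' lemma gives
$$-q\in\operatorname{cone}Y.\tag{2}$$
As $\ell=\psi\le0$ on $Y$, it follows that $\ell q\ge0$.

Every $u\in E$ with $\ell u\ge0$ lies in $D(g)\subseteq B_R$. In particular $|q|\le R$. For any $u\in E$, the point $u':=q-(u-q)/k$ is in $E$, by a standard property of centroids. One of $\ell u$ and $\ell u'$ is at least $\ell q$, so one of $u$ and $u'$ is in $B_R$. In either case $|u|\le(2k+1)R\le3mR$.

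By (2), $-q$ is a nonnegative combination of linearly independent vectors of $Y$. These are integer vectors in $B_{3mR}$, so the coefficients sum to at most some $C''$ depending only on $m$ and $R$. Hence $-q\in C''\bar E$. For $u\in E$ we conclude that $-u=ku'-(k+1)q\in(k+(k+1)C'')E$. ∎

**Lemma 7.** *If $f:\mathbb R^m\to\mathbb R$ is a free function, then $0$ has a derivation from $f$ of length $O(1)$.*

*Proof.* We prove the following by downward induction on $k=m,\dots,1$: if $f$ is real-valued and free, and some lattice projection onto $\mathbb R^k$ maps $D(f)$ to a set of diameter at most $R$, then $0$ has a derivation whose length is bounded in terms of $m$ and $R$. By (F1), the case $k=1$ gives the lemma. The case $k=m$ follows from Lemma 5 after an affine unimodular transformation.

Let $k<m$. Choose coordinates $(u,v)\in\mathbb R^k\times\mathbb R^{m-k}$ so that the projection is $(u,v)\mapsto u$. Being Lipschitz and free, $f$ is bounded above. Define
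$$g(u):=\max_{v\in\mathbb R^{m-k}}f(u,v),\qquad\psi(z):=\sup_{v\in\mathbb Z^{m-k}}f(z,v)\quad(z\in\mathbb Z^k).$$

**Claim 1.** *For every $z\in\mathbb Z^k\cap D(g)$, some affine function $\ell_z(u)$ with $\ell_z(z)=0$ has a derivation from $f$ whose length is bounded in terms of $m$ and $R$.*

*Proof of claim.* Translate so that $z=0$, and take $\ell$ and $E$ from Lemma 6. The function $f(u,v)-\ell u$ is free. The set $\Delta$ where it is positive is open and convex, and projects onto $E$. Its section at $u=0$ is nonempty and has no integer point. By (F1) there are a primitive $\pi\in\mathbb Z^{m-k}$, a number $\alpha$, and $w=O(1)$ such that $\alpha<\pi v<\alpha+w$ on this section.

Each of the affine spaces $\{u=0,\ \pi v=\alpha+w\}$ and $\{u=0,\ \pi v=\alpha\}$ misses $\Delta$, and so lies in a hyperplane that misses $\Delta$. These hyperplanes cannot contain $\{u=0\}$. Hence there are $\beta,\beta'\in\mathbb R^k$ with
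$$\pi v-\beta u<\alpha+w\qquad\text{and}\qquad\pi v-\beta'u>\alpha\qquad\text{on }\Delta.$$
Therefore $(\beta'-\beta)u<w$ on $E$. Since $-E\subseteq C'E$, also $(\beta-\beta')u<C'w$ on $E$. It follows that $\alpha-C'w<\pi v-\beta u<\alpha+w$ on $\Delta$.

Round $\beta$ to a nearest integer vector $\hat\beta$. As $E\subseteq B_{3mR}$, the lattice projection $(u,v)\mapsto(u,\pi v-\hat\beta u)$ maps $\Delta$ to a subset of $\mathbb R^{k+1}$ whose diameter is bounded in terms of $m$ and $R$. The induction hypothesis, applied to $f-\ell$, derives $\ell$. ⋄

The number of points $z$ in Claim 1 is bounded in terms of $m$ and $R$. After all the $\ell_z$ are derived, the current function is at most $g'(u):=\min\{g(u),\min_z\ell_z(u)\}$. The function $g'$ is free, and $D(g')$ has diameter at most $R$. After an integer translation, Lemma 5 derives $0$ from $g'$. Observation 2(a) completes the proof. ∎

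We turn to the simulation of small steps. The difficult case is a tiny region that a steep inequality separates from a nearby integer point. We reduce its slope by Diophantine approximation. We write $\|\cdot\|_*$ for the dual norm.

**Lemma 8.** *Let $\|\cdot\|$ be a norm on $\mathbb R^k$, induced by an inner product, in which every nonzero integer vector has norm at least $m$. Suppose that*
$$f(x)\le\min\{ax,\ 1-20\kappa\|x\|\}\quad\text{for all }x,$$
*where $\|a\|_*\le\Lambda$ and $\Lambda\ge3$. Then $0$ has a derivation from $f$ by $O(\log\log\Lambda)$ split steps, which use splits $\{0\le sx\le1\}$ with $\|s\|_*=O(\Lambda)$.*

*Proof.* We use one rule. Let $\ell=\alpha s+e$, where $s\in\mathbb Z^k$, $\alpha\ge1$ and $\|e\|_*\le20\kappa$. If $\ell+\lambda s$ has been derived for some $\lambda\ge0$, then $\ell$ follows by at most one split step. Indeed, $\ell x\ge(\ell+\lambda s)x$ when $sx\le0$, and $\ell x\ge1-20\kappa\|x\|$ when $sx\ge1$.

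**Claim 2.** *Suppose that $b=\theta s+r$ has been derived, where $s\in\mathbb Z^k$, $\theta\ge2$ and $\|r\|_*\le3\kappa$. Then every $v$ with $\|v-s\|_*\le3\kappa$, and in particular $b/\theta$, follows by at most $k+2$ split steps.*

*Proof of claim.* The rule gives $\ell_0:=2s+r$. By (F2), every closed $\|\cdot\|_*$-ball of radius $\kappa$ contains an integer vector. So every vector $w$ is in the convex hull of the integer vectors within $2\kappa$ of it. Otherwise some closed halfspace with $w$ on its boundary would avoid these vectors, although it contains a ball of radius $\kappa$ through $w$.

Since $\|(\ell_0-v)-s\|_*\le6\kappa$, we can thus write $\ell_0-v$ as a convex combination $\sum_{i=1}^{k+1}\lambda_is_i$ of integer vectors with $\|s_i-s\|_*\le8\kappa$. Put $\ell_j:=\ell_0-\sum_{i\le j}\lambda_is_i$ and $\alpha_j:=2-\sum_{i\le j}\lambda_i\ge1$. Then
$$\ell_j-\alpha_js_j=r-\sum_{i\le j}\lambda_i(s_i-s)-\alpha_j(s_j-s)$$
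has dual norm at most $19\kappa$. The rule derives $\ell_1,\dots,\ell_{k+1}=v$ in turn. ⋄

We derive $\tau a$ for decreasing values of $\tau>0$, starting from $\tau=1$. By Claim 2 with $\theta=2$, we can always halve $\tau$ in $O(1)$ steps. Once $\tau\|a\|_*\le1$, Claim 2 with $s=v=0$ finishes the derivation.

Define $\|x\|_\tau^2:=\|x\|^2+\tau^2(ax)^2$. For a rational subspace $V$, let $a_V$ be the dual norm of the restriction of $a$ to $V$. Let $\det_\tau V$ be the determinant of $V\cap\mathbb Z^k$ in the norm $\|\cdot\|_\tau$, so that
$$\det\nolimits_\tau V=\det\nolimits_0V\cdot\sqrt{1+\tau^2a_V^2}.\tag{3}$$
Call $V$ *quiet* if $\tau a_V\le1$. Let $d_j(\tau)$ be the minimum of $\det_\tau V$ over the rational subspaces of dimension $j$, with $d_0=1$. By (F3), $d_j\ge1$. Applying (F3) to the dual of a minimizing lattice, and taking the kernel of the resulting vector, gives
$$d_{j-1}(\tau)=O\big(d_j(\tau)^{1-1/j}\big).\tag{4}$$

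**Claim 3.** *Let $V$ be quiet and of dimension $j-1<k$, and put $\lambda:=d_j(\tau)/\det_\tau V$. Then $O(1)$ split steps replace $\tau$ by a number at most $\min\{\tau,6\kappa\tau/\lambda\}$.*

*Proof of claim.* We may assume that $\theta:=\lambda/(2\kappa)\ge3$. Write $b:=\tau a=b'+b''$, where $b'$ vanishes on $V$ and $\|b''\|_*\le1$. Every integer vector outside $V$ is at $\|\cdot\|_\tau$-distance at least $\lambda$ from $V$, since together with $V\cap\mathbb Z^k$ it generates a lattice of determinant at least $d_j(\tau)$.

Apply (F2) to the lattice of integer row vectors vanishing on $V$, whose dual is the image of $\mathbb Z^k$ in $\mathbb R^k/V$. We get an integer $s$ such that $b'-\theta s$ has norm at most $1/2$ in the dual of $\|\cdot\|_\tau$. Hence $b'-\theta s=e+\beta b$ with $\|e\|_*\le1/2$ and $|\beta|\le1/2$. Therefore
$$b=\frac\theta{1-\beta}\,s+\frac{e+b''}{1-\beta}.$$
The coefficient of $s$ is at least $2\theta/3\ge2$, and the last term has dual norm at most $3$. Claim 2 divides $\tau$ by at least $2\theta/3=\lambda/(3\kappa)$. ⋄

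We proceed in phases. Let $\eta:=1/(2k)$. At the start $\tau_0$ of a phase, put $D_j:=d_j(\tau_0)$ and choose subspaces $V_j$ attaining these minima. Say that $j$ has *dropped* if $d_j(\tau)\le\frac12D_j^{1-\eta}$. The phase ends as soon as some index has dropped.

Until then we treat $j=1,\dots,k$ in turn, with $V_{j-1}$ quiet when $j$ is treated. This holds for $V_0=\{0\}$. As $j$ has not dropped, (4) gives
$$\frac{d_j(\tau)}{\det_\tau V_{j-1}}\ge\frac{D_j^{1-\eta}}{2D_{j-1}}=\Omega(D_j^{\eta}).$$
So Claim 3 and $O(1)$ halvings divide $\tau$ by at least $4D_j^\eta$. Now either $V_j$ is quiet, or (3) gives $\det_\tau V_j\le\sqrt2(\tau/\tau_0)D_j$, and then $j$ has dropped.

Thus a phase takes $O(1)$ steps and ends with a drop or with $V_k=\mathbb R^k$ quiet. If $\mathbb R^k$ is quiet, we finish. Otherwise $\tau>1/\Lambda$, so $d_j(\tau)\ge D_j/\Lambda$ by (3), and the index that dropped satisfies $2\le D_j\le\Lambda^{2k}$. The numbers $d_j(\tau)$ never increase as $\tau$ decreases, and a drop multiplies $\log d_j$ by at most $1-\eta$. Each index therefore accounts for $O(\log\log\Lambda)$ phases. Finally, every integer vector used in Claim 2 is within $O(1)$ of some $b/\theta$, and so has dual norm $O(\Lambda)$. ∎

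On a bounded domain, the initial slope can be made polynomial. For this we turn the decomposition of Frank and Tardos [16] into split steps.

**Lemma 9.** *Let $f\le1$, $f(0)\le0$, and $f(x)=-\infty$ for $\|x\|_1>N$. Then some linear function $a$ with $|a|=N^{O(1)}$ has a derivation from $f$ by $O(1)$ split steps of height $N^{O(1)}$.*

*Proof.* Let $Q:=N+1$. We maintain a derived function $\theta s+r$ with $s\in\mathbb Z^k$ and $\theta\ge Q\|r\|_\infty$. As $f$ is polyhedral and $f(0)\le0$, it has a linear majorant $r$, and we start with $s=0$.

One split step lowers $\theta$ to any smaller $\theta'\ge1+N\|r\|_\infty$. Indeed, where $sx\le0$ the new function is at least the old one, and where $sx\ge1$ and $\|x\|_1\le N$ it is at least $1$.

If $\|r\|_\infty\le1$, we lower $\theta$ to $\min\{\theta,Q\}$ and stop. Otherwise we lower $\theta$ to $Q\|r\|_\infty$. By Dirichlet's theorem there are an integer $1\le q\le Q^k$ and $s'\in\mathbb Z^k$ such that
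$$r=\lambda s'+r',\qquad\lambda=\|r\|_\infty/q,\qquad\|r'\|_\infty\le\lambda/Q .$$
The derived function is now $\lambda(Qqs+s')+r'$, which has the required form. Wherever $r_i/\lambda$ is an integer we have $r'_i=0$. This includes the zero entries and the largest entries of $r$, so the support of $r$ shrinks. After at most $k$ iterations we stop, with $|s|=N^{O(1)}$ throughout. ∎

**Lemma 10.** *Let $g$ be a function on $\mathbb R^m$ from which $0$ follows by one small step, with projection $T$.*

*(i) If $g=-\infty$ outside $[0,N]^m$, then $0$ has a derivation from $g$ by $O(\log\log N)$ split steps. If $T$ has height $N^{O(1)}$, the derivation can be chosen of height $N^{O(1)}$.*

*(ii) If $g$ is a minimum of rational affine functions, and these and $T$ have encoding size at most $\varphi$, then $0$ has a derivation from $g$ by $O(\log\varphi)$ split steps.*

*Proof.* We may assume that $D:=D(g)$ is nonempty. In both cases $g$ is bounded above. We choose a lattice projection $S:\mathbb R^m\to\mathbb R^k$ and an inner product norm on $\mathbb R^k$ with three properties:

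- nonzero integer vectors have norm at least $m$;
- $S(D)$ has diameter at most $\sigma$ and contains no integer point;
- in case (i), $S$ has height $N^{O(1)}$ and $|x|\le N^{O(1)}\|x\|$ for all $x$.

In case (ii), and in case (i) when $T$ has height $N^{O(1)}$, we take $S:=T$ and $\|x\|:=m|x|$.

In the remaining case, start with $V=\{0\}$. As long as $\omega(D-D)+V$ contains an integer vector outside $V$, replace $V$ by the span of $V$ and that vector. By induction, the linear part of $T$ sends each such vector to an integer vector of norm less than $1$, that is, to $0$. After subtracting an integer combination of the earlier ones, each has norm $O(N)$. Let $S$ be a linear lattice projection of height $N^{O(1)}$ whose kernel is the final $V$, as given by (F3). Then $S(D)$ has no integer point, since $T(D+V)=T(D)$ has none. Moreover, $\omega S(D-D)$ has no nonzero integer point.

Add a small ball to the closure of $\frac\omega2S(D-D)$ to get a symmetric convex body $M$, of radius $N^{O(1)}$, without nonzero integer points. By John's theorem there is a centered ellipsoid $E$ with $E\subseteq M\subseteq\sqrt k\,E$. The norm with unit ball $E/m$ has the required properties.

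Let $h(u):=\sup\{g(x):S(x)=u\}$, so that $D(h)=S(D)$. By Observation 2(a) it suffices to derive $0$ from $h$. Let $h$ have maximum $\mu$ at $p$. If $p$ is at distance more than $\kappa\sigma$ from $\mathbb Z^k$, then (F2) gives a nonzero integer $s$ with $\frac12\ge\operatorname{dist}(sp,\mathbb Z)>\sigma\|s\|_*$. So $D(h)$ lies in the interior of a split whose normal has dual norm $O(1)$, and one step suffices.

Otherwise an integer translation gives $\|p\|\le\kappa\sigma$. By Observation 2(b), for all $x$,
$$h(x)\le\mu\big(2-\|x-p\|/\sigma\big)\le\mu(\kappa+2)\big(1-20\kappa\|x\|\big).$$
Divide $h$ by $\mu(\kappa+2)$, and note that $h(0)\le0$.

In case (i), the domain of $h$ has radius $N^{O(1)}$. Lemma 9 derives a linear $a$ with $\|a\|_*=N^{O(1)}$, and Lemma 8 finishes. If $\|x\|=m|x|$, all steps have height $N^{O(1)}$.

In case (ii), $\mu$ and the affine pieces of $h$ have encoding size $\varphi^{O(1)}$. One piece is nonpositive at $0$, so its linear part $a$ bounds $h$ from above. Lemma 8 applies with $\Lambda=2^{\varphi^{O(1)}}$. ∎

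We can now prove the three theorems.

**Theorem 1.** *Let $P\subseteq\mathbb R^{m+n}$ be a polyhedron and let $cx+dy\le\gamma$ be valid for $P_I$. (i) If $\operatorname{proj}P\subseteq[0,N]^m$, the inequality has an $\mathcal I$-proof of length $O(\log\log N)$. (ii) If the inequality and those defining $P$ are rational, each of encoding size at most $\varphi$, it has an $\mathcal I$-proof of length $O(\log\varphi)$. In both cases all but $O(1)$ of the cuts are split cuts.*

*Proof.* Assume $P\ne\emptyset$. If $P_I=\emptyset$, we replace the inequality by the stronger $0\le-1$. Let
$$f(x):=\sup\{cx+dy-\gamma:(x,y)\in P\}.$$
This supremum is finite for some $x$, so it is never $+\infty$, and $f$ is a free function. It is bounded above: in case (i) by compactness of its domain, and in case (ii) because $P$ and a nonempty $P_I$ have the same recession cone [9, Section 4.8].

An integral step with data $\ell,T,H$ corresponds to the $T^{-1}(H)$-disjunctive cut $cx+dy-\gamma\le\ell(x)$, and $T^{-1}(H)\in\mathcal I$. So a derivation of $0$ from $f$ by integral steps yields an $\mathcal I$-proof of the same length.

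Write $\operatorname{proj}P=\{x:u_j(x)\ge0\ \forall j\}$ and $f=\min_ia_i$ on this set, with $u_j$ and $a_i$ affine. We can arrange that every integer point outside $\operatorname{proj}P$ has $u_j\le-1$ for some $j$. In case (i) we include the inequalities of the box and scale the others. In case (ii) we take integer coefficients. With $\mu:=\max\{0,\max f\}$, the function
$$\hat f:=\min\Big\{\min_ia_i,\ \min_j\mu(1+u_j)\Big\}$$
is real-valued and free, and $\hat f\ge f$. Lemma 7 gives a derivation of $0$ from $\hat f$ of length $O(1)$.

(i). This is also a derivation from $f$, in which every function equals $-\infty$ outside the box. Lemma 10(i) replaces each small step by $O(\log\log N)$ split steps.

(ii). Call rational data *short* if their encoding size is $\varphi^{O(1)}$, and call a function short if it is a minimum of short affine functions. We can take $\hat f$ short [22, Chapter 10]. By Lemma 10(ii), it suffices to choose the derivation in Lemma 7 with short affine functions and projections. Its construction consists of $O(1)$ operations, so we check that each one preserves shortness.

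This is standard for maximizing a function over all or some of its variables, for evaluating it, and for extending a lattice projection to an affine unimodular transformation [22, Chapters 5 and 10]. The translations are to integer points near bounded sets defined by short inequalities, so they are short. Lemma 5 is used with $R=O(1)$. Its parameters, and those of Lemmas 3 and 4, can then be taken from a fixed finite set of rationals, apart from $\max f$ and the values $\varepsilon$, which are short. The first coordinate given by (F1), and each new coordinate $\pi v-\hat\beta u$, has width $O(1)$ on a nonempty open set defined by short inequalities. Such a set contains a ball of radius $2^{-\varphi^{O(1)}}$, so these coordinates are short.

There remains the function $\ell$ of Lemma 6. In Claim 1, the set $U$ consists of the $\ell$ for which $t\le\ell u$ is valid for the mixed integer hull of $\{(u,v,t):t\le f(u,v)\}$. This hull is generated by finitely many short points and rays [9, Section 4.8], so $U$ is a polytope with short vertices. Write $\ell$ as a convex combination of at most $k+1$ of them and round the weights. As $g(0)>0$ is short, we get a short $\ell'\in U$ with $|(\ell'-\ell)u|\le g(0)/2$ on $B_{6mR}$. By concavity, $g-\ell>g(0)/2$ on $\frac12E$, and $g-\ell\le-g(0)$ on the boundary of $2E$. Hence
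$$\tfrac12E\subseteq D(g-\ell')\subseteq2E .$$
So $\ell'$ satisfies the conclusion of Lemma 6 with constants $6mR$ and $4C'$, and it can replace $\ell$. ∎

**Theorem 2.** *There is a sequence $L^1,\dots,L^t\in\mathcal I$, depending only on $m$ and $N$, with $t=N^{O(1)}$, such that $L^t(\cdots L^1(K)\cdots)=K_I$ for every $n$ and every compact convex set $K\subseteq[0,N]^m\times\mathbb R^n$.*

*Proof.* Let $P\subseteq[0,N]^m\times\mathbb R^n$ be a polytope, take an inequality valid for $P_I$, and define $f$ as in the previous proof. Apply Lemma 5 with $R=mN$, and then Lemma 10(i) to each small step. This gives a derivation by integral steps whose length and height are at most some integer $r=N^{O(1)}$ that depends only on $m$ and $N$.

There are $N^{O(1)}$ polyhedra $T^{-1}(H)$ with $H\in\mathcal H$ and $T$ a lattice projection of height at most $r$. List them, and let $L^1,\dots,L^t$ be this list repeated $r$ times. The polyhedra used in the derivation form a subsequence. Each operator $K\mapsto L(K)$ is monotone and satisfies $L(K)\subseteq K$. So the inequality is valid for $L^t(\cdots L^1(P)\cdots)$.

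Now let $K$ be compact and convex, and suppose that $cx+dy<\gamma$ on $K_I$. Write $K$ as the intersection of a decreasing sequence of polytopes $P^i\subseteq[0,N]^m\times\mathbb R^n$. The sets $\{(x,y)\in P^i:x\in\mathbb Z^m,\ cx+dy\ge\gamma\}$ are compact and nested, with empty intersection, so one of them is empty. By the above and monotonicity, $cx+dy\le\gamma$ is valid for $L^t(\cdots L^1(K)\cdots)$. As $K_I$ is compact, it is the intersection of such halfspaces. The reverse inclusion holds because disjunctive cuts are valid for $K_I$. ∎

**Theorem 3.** *Let $m\ge2$, and let $\mathcal L$ be a family of full-dimensional rational lattice-free polyhedra of bounded max-facet-width. For every sufficiently large $N$ there are a rational polytope $P\subseteq[0,N]^m\times\mathbb R$ and an inequality valid for $P_I$, both of encoding size $O(\log N)$, such that the inequality is not valid after $\lfloor\frac14\ln\ln N\rfloor$ successive $\mathcal L$-closures of $P$.*

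*Proof.* Let $W\ge1$ bound the max-facet-width. We work in the plane of the first two integer variables and set the others to zero. Choose positive integers $v=(v_1,v_2)$ with $v_2^2-2v_1^2=\pm1$ and $N/6\le\nu:=|v|\le N/2$. This is possible because $(v_1,v_2)\mapsto(v_1+v_2,2v_1+v_2)$ maps solutions to larger solutions and multiplies the norm by less than $3$.

For nonzero $s\in\mathbb Z^2$ we have $|s_1^2-2s_2^2|\ge1$, so $|s_1+\sqrt2s_2|\ge1/(\sqrt3|s|)$. Also $v_1\ge\nu/2$ and $|v_2-\sqrt2v_1|\le1/\nu$. Hence
$$|sv|\ge\frac{\nu}{2\sqrt3|s|}-\frac{|s|}\nu\ge\frac\nu{4|s|}\qquad\text{if }0<|s|\le\nu/6.\tag{5}$$

Let $e:=(-v_2,v_1)$. Let $P$ be the tetrahedron with base vertices $(v,0),(-v,0),(e,0)$ and apex $(e/\nu^2,1)$. An integer translation moves it into the box. If $(x,y)\in P$ and $x=0$, then $y=0$. If $x\ne0$ is integer, then $1\le|x|\le1/\nu+(1-y)\nu$, so $1-y\ge1/(2\nu)$. Thus $y\le1-1/N$ is valid for $P_I$.

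**Claim 4.** *Let a closed convex set $Q$ contain the base vertices and a point $(p,h)$, where $p=\delta e/\nu$ and $1/\nu\le\delta\le1$. Put $t:=4W\delta^{1/3}/\nu$. Then the $\mathcal L$-closure of $Q$ contains $(1-3t)(p,h)+t(e,0)$.*

*Proof of claim.* Since $N$ is large, $t\le1/3$. Let $L\in\mathcal L$. The point in the claim equals $(1-3t)(p,h)+t\big((v,0)+(-v,0)+(e,0)\big)$, and the base vertices lie in $L(Q)$. So it suffices to show that $p$, or one of the points $p_b:=(1-t)p+tb$ with $b\in\{v,-v,e\}$, lies outside $\operatorname{int}L$.

Assume $p\in\operatorname{int}L$. Since $0\notin\operatorname{int}L$, some facet of $L$ gives a nonzero $s\in\mathbb Z^2$ and $\beta\ge0$ such that $\beta<sx<\beta+W$ at all points of $\operatorname{int}L$ in our plane.

If $|s|\le\delta^{-1/3}$, then $|s|\le\nu^{1/3}\le\nu/6$. By (5), one of $b=\pm v$ gives $sp_b\le\delta|s|-W\delta^{1/3}/|s|\le0$.

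If $|s|>\delta^{-1/3}$, then one of $b\in\{v,e\}$ has $|s(b-p)|\ge|s|(\nu/\sqrt2-1)\ge|s|\nu/2$. This gives $|sp_b-sp|>W$. In both cases $p_b\notin\operatorname{int}L$. ⋄

Let $r:=\lfloor\frac14\ln\ln N\rfloor$. Apply Claim 4 repeatedly, starting at the apex with $\delta_0=1/\nu$. The successive parameters satisfy $\delta_i\le\delta_{i+1}\le\delta_i+\nu t_i\le5W\delta_i^{1/3}$. By induction, for $i<r$ and large $N$, both $\delta_{i+1}$ and $\nu t_i$ are at most
$$(5W)^{3/2}\nu^{-3^{-(i+1)}}\le(5W)^{3/2}\exp\big(-\sqrt{\ln N}\big)\le1 .$$
So the claim applies $r$ times. The $r$-th closure contains a point with $y\ge1-3\sum_{i<r}t_i=1-o(1/N)$, which violates $y\le1-1/N$. ∎

## 3 Corollaries

Both corollaries use the fact that if $L\subseteq L'$, then every $L$-disjunctive cut is an $L'$-disjunctive cut.

**Corollary 4.** *Let $m\ge2$. The largest number of $\mathcal I$-closures needed to reach the mixed integer hull is $\Theta(\log\log N)$ over the compact convex subsets of $[0,N]^m\times\mathbb R^n$, $n\ge1$. It is $\Theta(\log\varphi)$ over the rational polyhedra defined by inequalities of encoding size at most $\varphi$.*

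*Proof.* An inequality with an $\mathcal I$-proof of length $t$ is valid for the $t$-th closure. The first upper bound follows from Theorem 1(i) and the approximation by polytopes in the proof of Theorem 2. The second follows from Theorem 1(ii), since $P_I$ is defined by inequalities of encoding size $\varphi^{O(1)}$ [9, Section 4.8].

For the lower bounds, let $L\in\mathcal I$ and let $V$ be the span of its recession cone. Then $L+V$ is lattice-free, because adding a suitable integer recession vector to an integer point of $\operatorname{int}L+V$ would give one in $\operatorname{int}L$. So a lattice projection along $V$ maps $L$ onto an integral lattice-free polytope. By Observation 1, $L\subseteq T^{-1}(H)$ for some lattice projection $T$ and some $H\in\mathcal H$. The polyhedra $T^{-1}(H)$ have bounded max-facet-width, so Theorem 3 gives both lower bounds. ∎

**Corollary 5.** *Let $\mathcal L$ be a family of full-dimensional rational lattice-free polyhedra. Either some rational polyhedron $P$ has an inequality valid for $P_I$ that does not have finite $\mathcal L$-rank, or Theorem 2 and the length bounds of Theorem 1 hold with $\mathcal L$ in place of $\mathcal I$.*

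*Proof.* If every member of $\mathcal I$ is contained in a member of $\mathcal L$, the second alternative holds.

Otherwise let $M\in\mathcal I$ be contained in no member of $\mathcal L$. We follow [14, Lemma 2]. Let $s_j(x)\ge0$ be the facet inequalities of $M$, and let $P:=\{(x,y):0\le y\le s_j(x)\ \forall j\}$. Then $y\le0$ is valid for $P_I$. Consider a closed convex subset $Q$ of $P$ that contains $M\times\{0\}$ and a point with $y>0$. By convexity, $Q$ contains a point with $y>0$ above every $x\in\operatorname{int}M$. For each $L\in\mathcal L$, some such $x$ lies outside $\operatorname{int}L$. So $L(Q)$ again contains a point with $y>0$, and it contains $M\times\{0\}$ because $M$ is integral. Hence $y\le0$ does not have finite $\mathcal L$-rank. ∎
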